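# What Hypothesis Founded Semantics Can and Cannot Compute over Infinite Bilattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Loyer, Spyratos and Stamate proposed the hypothesis founded semantics as an extension of the well-founded and Kripke-Kleene semantics to bilattices. We determine how far this extension reaches as a query language. We consider function-free programs over a distributive bilattice with negation, hypotheses that give one default value to each predicate, and finite unordered databases with no undefined fact.

In this setting, some program and hypothesis compute transitive closure if and only if the bilattice is finite. Over an infinite bilattice, even a hypothesis tailored to a domain of size $n$ must single out $(\log n)^{\Omega(1)}$ individuals.

We then characterize, for every such bilattice, the expressible queries whose answers are always defined. For these queries, hypotheses can be eliminated exactly when the lattice of degrees is dense. Recursion can be eliminated exactly when that lattice has no nontrivial linearly ordered interval.

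## 1 Introduction

Information gathered from several sources often comes with degrees of belief and doubt. The hypothesis founded semantics [LSS01] evaluates a logic program on such information in two ways. An atom is *derived* when the value of its body no longer depends on the undefined atoms. A set of atoms is *assumed* when the rules reproduce the values that a given hypothesis assigns to them.

For Datalog with negation, the everywhere false hypothesis gives the well-founded semantics [LSS01, Theorem 2]. It is natural to ask how much of the power of that semantics survives when the facts are graded.

**Example 1.** An analyst collects reports on who passes messages to whom, and uses the rule

$$\mathrm{reach}(x,y)\leftarrow \mathrm{link}(x,y)\vee\exists z\,(\mathrm{link}(x,z)\wedge\mathrm{reach}(z,y)).$$

Suppose that link(Ann, Bob) and link(Bob, Ann) are true, and that all other links among Ann, Bob and Carl are false. The everywhere false hypothesis makes reach(Ann, Carl) false.

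A new report now gives link(Bob, Carl) belief $0.3$ and doubt $0.7$. One expects reach(Ann, Carl) to get the same value. Instead it becomes undefined. It cannot be assumed, because it is no longer false. It cannot be derived, because it and reach(Bob, Carl) each wait for the other. The hypothesis $(0.3,0.7)$ would work for these two atoms, but choosing it amounts to knowing the answer.

One may hope to repair the example with auxiliary predicates, the connectives $\oplus$ and $\otimes$, and better defaults. We show that no repair exists, and we determine what can be computed.

Throughout, programs are function-free, and databases are finite, have no built-in order and leave no fact undefined. A query is *expressible* if some program computes it under a hypothesis with one value per predicate. It is *total* if its answers are never undefined. Writing $L$ for the distributive lattice of degrees, we prove the following.

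- Transitive closure is expressible if and only if $L$ is finite. If $L$ is a chain with $h$ intermediate degrees, $\Theta(h)$ predicates are necessary and sufficient. The number of predicates is thus exponential in the number of bits of precision.
- The expressible total queries are exactly the lattice combinations of certain two-valued queries confined to intervals of $L$. A finite interval allows recursion with defaults. An infinite interval of finite breadth allows only terminating recursion. Any other interval allows no recursion.
- Over $L=[0,1]$, hypotheses add no total query. No expressible total query approximates the belief of transitive closure better, in the worst case, than the constant $1/2$.
- Over an atomless Boolean algebra, every expressible total query is given by one nonrecursive rule.

The closest lower bound we know is due to Kunen [Ku90]: under the completed database semantics, transitive closure has no strict function-free definition. That result concerns ordinary facts and no defaults, and the well-founded semantics overcomes it. Our bound allows arbitrary defaults, all bilattice connectives and both quantifiers.

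Fitting's well-founded semantics for bilattices [Fi93] returns the expected value in Example 1. Loyer and Straccia [LS05, LS06] recover that semantics from a different notion of support, in which a default may be assumed to a partial degree. Our bound shows that over infinite bilattices no rewriting of programs, with one default per predicate, lets the semantics of [LSS01] simulate it. We know of no earlier characterization of the queries expressible under that semantics.

We borrow three tools. The first is the reading of programs as games, as in [GRW08]. The second is the study of lattice values through two-valued homomorphisms, which goes back to Birkhoff and Stone and is used for semiring logics in [GM21]. The third is that inductions on highly symmetric structures stop early, as in [BGK85].

Section 2 fixes the definitions. Section 3 proves the lower bound, Section 4 proves the characterization, and Section 5 concludes.

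## 2 Preliminaries

### 2.1 Bilattices

Let $L$ be a bounded distributive lattice with $0\ne1$. The bilattice $L\odot L$ consists of the pairs $\alpha=(\alpha^+,\alpha^-)$ of elements of $L$. The two *components* are the belief and the doubt.

- $\wedge$ takes the meet of the beliefs and the join of the doubts, and $\vee$ does the opposite.
- $\otimes$ is the meet in both components, and $\oplus$ is the join in both.
- $\neg$ exchanges the components.

We put $\mathcal U=(0,0)$, $\mathcal T=(1,0)$, $\mathcal F=(0,1)$ and $\mathcal O=(1,1)$. Every distributive bilattice with negation has this form up to isomorphism [Av96].

A *point* is a lattice homomorphism $p:L\to\{0,1\}$ that preserves $0$ and $1$. By the prime ideal theorem, if $x\not\le y$ then some point has $p(x)=1$ and $p(y)=0$. Finitely generated sublattices of $L$ are finite.

A point *lies in* the interval $[a,b]$ if $p(a)=0$ and $p(b)=1$. It then satisfies $p(x)=p(a\vee(b\wedge x))$, so it is determined by its restriction to the interval. These points also separate the elements of the interval. Hence an interval is finite if and only if finitely many points lie in it.

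### 2.2 Programs and their hypothesis founded semantics

A rule set $R$ has one rule $X(\bar x)\leftarrow\varphi_X$ for each of finitely many intensional predicates. Bodies are built from literals, equalities, inequalities and bilattice constants by $\wedge,\vee,\otimes,\oplus,\exists,\forall$. There are no function symbols or individual constants. We write $\varphi_A$ for the body of a ground atom $A$.

A *database* $F$ has a finite nonempty domain $D$ and gives every extensional ground atom a value other than $\mathcal U$. A *hypothesis* $H$ gives values to the intensional ground atoms. It is *uniform* if the value depends only on the predicate, and not on the arguments or the domain. It *names $m$ individuals* if it is invariant under all permutations of $D$ that fix $m$ given elements.

We recall the semantics from [LSS01]. An atom is *defined* in an interpretation if its value is not $\mathcal U$. An interpretation $I$ is a *part* of $J$ if $J$ agrees with $I$ on the atoms defined in $I$. We write $\varphi\equiv_I\alpha$ if $\varphi$ has value $\alpha$ in every such $J$.

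The operator $T$ keeps the facts, which are read as rules with constant bodies. It sets $T(I)(A)=\alpha$ if $\varphi_A\equiv_I\alpha$, and $T(I)(A)=\mathcal U$ if there is no such $\alpha$.

A part $S$ of $H$ is *sound for $I$* if it agrees with $I$ wherever both are defined, and $\varphi_A\equiv_{I\oplus S}S(A)$ for all $A$ defined in $S$. There is a largest sound part $s(I)$, the *support*, and it agrees with $T(I)$ wherever both are defined. The sequence

$$I_0=F,\qquad I_{k+1}=T(I_k)\oplus s(I_k)$$

increases in the part-of order [LSS01, Lemmas 2 and 3, Proposition 2]. Its limit $M$ is the semantics.

Each component $\varphi^\pm$ of a body is a negation-free lattice formula in the components of the atoms. Its *lower evaluation* in $I$ gives the value $0$ to both components of every undefined atom. Its *upper evaluation* gives them the value $1$. We use three consequences of the definitions.

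- **(P1)** $\varphi\equiv_I\alpha$ if and only if, for both signs $\sigma$, the lower and upper evaluations of $\varphi^\sigma$ equal $\alpha^\sigma$. This is Lemma 1 of [LSS01].
- **(P2)** If $\varphi_A\equiv_M\alpha$, then $M(A)=\alpha$. Every part of $H$ that is sound for $M$ is a part of $M$.
- **(P3)** Let the intensional atom $A$ be first defined in $I_\rho$, and call $\rho$ its *rank*. Either $\varphi_A\equiv_{I_{\rho-1}}M(A)$, and we call $A$ *derived*, or else $M(A)=H(A)$ and $\varphi_A\equiv_{I_\rho}M(A)$, and we call $A$ *assumed*.

**Definition 1.** A query $Q$ assigns a bilattice value to each database $F$ and each tuple $\bar a$ of a fixed length. It is *total* if this value is never $\mathcal U$. It is *expressible* if some $R$ and some uniform $H$ give $M(\mathrm{Out}(\bar a))=Q(F,\bar a)$ for all $F$ and $\bar a$.

For a binary predicate $E$, the *transitive closure* $\mathrm{tc}(F,x,y)$ is the disjunction, over all sequences $x=x_0,\dots,x_k=y$ with $k\geq1$, of $\bigwedge_{i<k}F(E(x_i,x_{i+1}))$.

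Our constructions use *$L$-rules* $X(\bar x)\leftarrow\varphi$. Here $\varphi$ is a lattice formula in intensional atoms, components $E^\pm$ of facts, equalities, inequalities and constants of $L$. To obtain an ordinary rule, write $E$ for $E^+$, $\neg E$ for $E^-$ and $(c,1)$ for $c$, and append $\oplus\,\mathcal F$ to the body.

The doubt of such a body is always $1$. So an atom gets the value $(v,1)$ as soon as both evaluations of $\varphi$ equal $v$. For these atoms we abbreviate values and defaults $(v,1)$ by $v$. Two such predicates become the belief and the doubt of the output through the *pairing rule*

$$\mathrm{Out}(\bar x)\leftarrow(X(\bar x)\otimes\mathcal T)\oplus(\neg Y(\bar x)\otimes\mathcal F).$$

### 2.3 Two-valued games

A *structure* is a finite two-valued structure with two unrelated relations $E^+,E^-$ for each extensional predicate $E$. A *system* is a set of rules whose bodies are built from atoms, equalities, inequalities, $0$ and $1$ by $\wedge,\vee,\exists,\forall$. Some intensional ground atoms may have a *colour*, $0$ or $1$.

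A system and a structure determine a game. Player 1 chooses at $\vee$ and $\exists$, and player 0 chooses at $\wedge$ and $\forall$. A *round* starts at an intensional atom and runs through its body to a leaf. If the leaf is intensional, a new round starts. Otherwise the play ends, and the truth value of the leaf names the winner.

Player $\delta$ wins an infinite play if all but finitely many of its rounds start at atoms of colour $\delta$. Other infinite plays are drawn. A player *wins from* an atom if he has a winning strategy there. He then also wins from every atom that this strategy can reach.

These games are monotone. Adding tuples to the structure, or raising constants or colours from $0$ to $1$, preserves the winning strategies of player 1. The opposite changes preserve those of player 0.

## 3 A Lower Bound for Transitive Closure

### 3.1 Projecting the semantics

Fix $R$, $H$ and a point $p$. Applying $p$ to the components of a database $F$ gives a structure $pF$. Let $\Gamma_p$ be the system with the rules $X^\sigma\leftarrow\varphi_X^\sigma$, where each constant $c$ is replaced by $p(c)$. If $H(A)\neq\mathcal U$, give $A^\sigma$ the colour $p(H(A)^\sigma)$.

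**Lemma 1.** *Let $A$ be an intensional atom defined in $M$, and let $\delta=p(M(A)^\sigma)$. Then player $\delta$ wins $\Gamma_p$ on $pF$ from $A^\sigma$. He has a winning strategy that visits only components $B^\tau$ of defined atoms with $p(M(B)^\tau)=\delta$. Along it, ranks never increase, and they decrease in every round that starts at a derived atom.*

**Proof.** Let $A$ have rank $\rho$. Put $I=I_{\rho-1}$ if $A$ is derived, and $I=I_\rho$ otherwise.

Suppose $\delta=1$. By (P1) and (P3), $M(A)^\sigma$ is the lower evaluation of $\varphi_A^\sigma$ in $I$. Apply $p$ to this evaluation. The body becomes true, while all components of atoms undefined in $I$ are false. By keeping to true subformulas, player 1 either wins or reaches a component, with image $1$, of an atom defined in $I$. For $\delta=0$, use the upper evaluation and false subformulas.

The player repeats this in every round. In an infinite play the rank is eventually constant. From then on all atoms are assumed, so the visited components have colour $\delta$. ∎

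### 3.2 The lower bound

Lemma 1 applies to all points at once. If two points agree on the hypothesis, an assumed atom must therefore be justified in both projections of the database. We arrange that one of the two projections contains no information.

**Proposition 1.** *Let the predicates of $R$ have arity at most $r$. There is a constant $\gamma$, depending only on $R$, with the following property. Let $H$ be a hypothesis on an $n$-element domain $D$ that names $m$ individuals. Let $p,p'$ be points and $a\in L$ be such that*

- *$p(a)=0$ and $p'(a)=1$;*
- *$p\le p'$ on the components of the constants of $R$;*
- *$p=p'$ on the components of the values of $H$.*

*If $R$ and $H$ compute $\mathrm{tc}$ on all databases over $D$ with values in $\{(1,0),(a,0)\}$, then $\log n\le\gamma(m+1)^r$.*

**Proof.** For a directed graph $G$ on $D$, let $F_G$ give the value $(1,0)$ to the edges and $(a,0)$ to all other pairs. Note that $a\ne0$. The output at $(s,t)$ is $(1,0)$ if $G$ has a nonempty path from $s$ to $t$, and $(a,0)$ otherwise. In particular it is always defined. The two projections are

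$$pF_G=(G,\emptyset),\qquad p'F_G=(D^2,\emptyset).$$

Let $W$ be the set of atoms from which player 0 wins $\Gamma_p$ on $(D^2,\emptyset)$. It is invariant under the permutations that fix the named individuals. So, given a unary predicate for each named individual, $W$ is defined on $D$ by quantifier-free formulas $w_X$ that do not mention $G$.

Let $N$ be $(m+2r)^r$ times the number of intensional predicates of $R$. For the rules $X\leftarrow\varphi_X$ of $\Gamma_p$, with $E^-$ read as false, put

$$\psi^0_X=w_X,\qquad \psi^{k+1}_X=w_X\vee\neg\varphi_X[\,Y:=\neg\psi^k_Y\text{ for all intensional }Y\,].$$

Let $\psi=\psi^N_{\mathrm{Out}^+}$. It says that within $N$ rounds player 0 can force a win or a visit to $W$. Its quantifier rank $d$ is $O(N)$. We claim that, for $s\ne t$, $G\models\psi(s,t)$ if and only if $t$ is unreachable from $s$.

Suppose $G\models\psi(s,t)$. By monotonicity player 0 wins on $(G,\emptyset)$ from every atom of $W$, and hence from $\mathrm{Out}^+(s,t)$. If $t$ were reachable, player 1 would also win there by Lemma 1.

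Conversely, suppose that $t$ is unreachable. Let $S$ consist of $s$ and the vertices reachable from it, and let

$$G'=D^2\setminus\bigl(S\times(D\setminus S)\bigr).$$

Then $G\subseteq G'$, and $t$ is still unreachable in $G'$. On $F_{G'}$, every $I_k$ is invariant under the permutations that preserve $S$ and fix the named individuals. These have at most $N$ orbits on intensional ground atoms, so all ranks are at most $N$.

By Lemma 1, within $N$ rounds on $(G',\emptyset)$ player 0 wins or reaches a component $B^\tau$ of an assumed atom with $p(M(B)^\tau)=0$. Since $M(B)=H(B)$, we also have $p'(M(B)^\tau)=0$. Lemma 1 for $p'$ shows that player 0 wins $\Gamma_{p'}$ on $(D^2,\emptyset)$ from $B^\tau$. By monotonicity he wins $\Gamma_p$ there too, so $B^\tau\in W$. Thus $G'\models\psi(s,t)$. The same strategy works on the subgraph $G$, which proves the claim.

By Gaifman's theorem [Ga82], a formula of quantifier rank $d$ does not distinguish two tuples of a structure whose neighbourhoods of radius $7^d$ are isomorphic. Let $G$ be a directed path through the $n-m$ unnamed individuals. If $n-m>10\cdot7^d$, we can choose $s$ and $t$ so far from each other and from the ends that $(s,t)$ and $(t,s)$ have isomorphic neighbourhoods. This contradicts the claim. Hence $n\le m+10\cdot7^d$, which gives the bound. ∎

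**Theorem 1.** *Let the predicates of $R$ have arity at most $r$.*

1. *Let $L$ be infinite. If $R$ computes $\mathrm{tc}$ on all databases over an $n$-element domain, under a hypothesis that names $m$ individuals, then $m+1=\Omega((\log n)^{1/r})$. In particular $\mathrm{tc}$ is not expressible.*
2. *Let $L$ be a finite chain with $h$ elements besides $0$ and $1$. A uniform hypothesis under which $R$ computes $\mathrm{tc}$ takes at least $h/2$ distinct values. So $R$ has at least $h/2$ intensional predicates.*

**Proof.** (1) There are infinitely many points, and $R$ and $H$ contain finitely many values. So two distinct points agree on all components of these values. They differ at some $a$, and Proposition 1 applies.

(2) Suppose that some $a$ with $0<a<1$ is not a component of a value of $H$. Let $p(x)=1$ iff $x>a$, and $p'(x)=1$ iff $x\ge a$. Proposition 1 with $m=0$ bounds the size of the domain, a contradiction. So all $h$ intermediate degrees occur, and each value of $H$ supplies at most two. ∎

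### 3.3 Sharpness

The first bound is right up to the exponent, and the second up to a constant factor.

**Proposition 2.**

1. *For every $L$ and $r\geq3$, some rule set of arity $r$ computes $\mathrm{tc}$ under hypotheses that name $O((\log n)^{1/(r-2)})$ individuals.*
2. *On a chain with $h$ intermediate degrees, $\mathrm{tc}$ is expressible with $2h+3$ intensional predicates.*

**Proof.** We compute the belief by $L$-rules. The doubt is computed by the order-dual rules, and the two are paired.

(1) The rule $\mathrm{Less}(x,y)\leftarrow\mathrm{Less}(x,y)$ lets the hypothesis install a two-valued linear order on $m$ named individuals. The lexicographic successor relation Next on their $(r-2)$-tuples is first-order definable. Use

$$P(\bar u,x,y)\leftarrow E^+(x,y)\vee\exists\bar v\,\exists z\,\bigl(\mathrm{Next}(\bar v,\bar u)\wedge P(\bar v,x,z)\wedge P(\bar v,z,y)\bigr).$$

By induction on $k\ge 0$, the atoms of the $k$-th tuple are derived and account for the paths of length at most $2^k$. The last tuple gives $\mathrm{tc}^+$ once $m^{r-2}\geq1+\log_2n$.

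(2) Let $L$ be $a_0<\dots<a_{h+1}$, and read $P_{h+1}$ as $1$. For $0\le i\le h$, give $P_i$ the default $a_i$ and the rule

$$P_i(x,y)\leftarrow a_i\vee\Bigl(P_{i+1}(x,y)\wedge\bigl(E^+(x,y)\vee\exists z\,(E^+(x,z)\wedge P_i(z,y))\bigr)\Bigr).$$

We show by downward induction on $i$ that $P_i$ gets the value $a_i\vee\mathrm{tc}^+$.

Suppose $\mathrm{tc}^+(x,y)=v>a_i$. The upper evaluation of the body is at most $v$, because of $P_{i+1}$. The lower evaluation is at least $v$, by induction first downward on $v$ and then on the length of a shortest path of belief $v$. So $P_i(x,y)$ has value $v$.

Now suppose $\mathrm{tc}^+(x,y)\le a_i$. The atom $P_i(x,y)$ cannot have a value above $a_i$. Otherwise, for the point $p(c)=[c>a_i]$, Lemma 1 would make player 1 win against an opponent who never chooses $P_{i+1}$. As $P_i$ has colour $0$, this would yield a path of belief above $a_i$. So these atoms are undefined or have value $a_i$.

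For each such pair, $E^+(x,y)\le a_i$, and every $z$ has $E^+(x,z)\le a_i$ or $\mathrm{tc}^+(z,y)\le a_i$. Assigning $a_i$ to all these atoms is therefore sound for $M$, and (P2) applies. ∎

## 4 The Expressible Total Queries

### 4.1 Three kinds of recursion and three kinds of interval

A system *decides* a two-valued query $q$ if, on every structure $\mathfrak A$, player $q(\mathfrak A,\bar a)$ wins from a designated atom $\mathrm{Ans}(\bar a)$.

**Definition 2.** We define classes $\Delta_0\subseteq\Delta_1\subseteq\Delta_2$ of two-valued queries.

- $\Delta_2$ contains the queries decided by a system whose colours depend only on the predicate.
- $\Delta_1$ contains the queries decided by a system without colours. The winner must then win in finitely many rounds.
- $\Delta_0$ contains the queries defined by a first-order formula in which the relations $E^\pm$ occur only positively.

**Example 2.** Consider $P(x,y)\leftarrow E^+(x,y)\vee\exists z\,(E^+(x,z)\wedge P(z,y))$. With colour $0$ this system decides reachability, which is therefore in $\Delta_2$.

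Without colours, and with $\mathrm{Ans}\leftarrow\exists x\,P(x,x)$, it decides whether there is a cycle. Indeed, on an acyclic graph player 1 runs out of edges. So cyclicity is in $\Delta_1$. It is well known not to be first-order definable.

Every $q\in\Delta_2$ is monotone, so it extends to databases. Let $\hat q(F,\bar a)$ be the join, over all structures $\mathfrak A$ on $D$ with $q(\mathfrak A,\bar a)=1$, of the meet of the components of $F$ that correspond to the tuples of $\mathfrak A$. For every point $p$,

$$p(\hat q(F,\bar a))=q(pF,\bar a).$$

This property determines $\hat q$. In particular, for $q\in\Delta_0$ it is the value of the defining formula in $L$. For an interval $K=[a,b]$ we put

$$q_K=a\vee(b\wedge\hat q).$$

**Definition 3.** Points $p_1,\dots,p_k$ are *independent* if $x\mapsto(p_1(x),\dots,p_k(x))$ maps $L$ onto $\{0,1\}^k$. An interval is *wide* if it contains arbitrarily large finite sets of independent points. (In lattice terminology, it has infinite breadth.) Its *level* is $0$ if it is wide, $2$ if it is finite, and $1$ otherwise.

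A chain is never wide, since two independent points require incomparable elements.

**Theorem 2.** *A total query is expressible if and only if each of its two components is obtained by $\wedge$ and $\vee$ from finitely many queries $q_K$ with $q\in\Delta_{\mathrm{level}(K)}$.*

### 4.2 The condition is necessary

Let $R$ and a uniform $H$ express a total query $Q$, and fix a sign $\sigma$. Let $C$ be the finite sublattice generated by $0$, $1$ and the components of the values in $R$ and $H$.

For each point $p$ there is a unique join-irreducible $j\in C$ such that, for $c\in C$, $p(c)=1$ iff $j\le c$. We call $j$ the *type* of $p$. The system $\Gamma_p$ depends only on the type, so we write $\Gamma_j$. If $i\le j$, then the constants and colours of $\Gamma_i$ are at least those of $\Gamma_j$.

Let $\mu_i$ be the largest element of $C$ that is not above $i$. For join-irreducibles $i\le j$ put

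$$K_{ij}=[\,j\wedge\mu_i,\ j\,].$$

The points in $K_{ij}$ are exactly those whose type $t$ satisfies $i\le t\le j$. The interval $K_{jj}$ is not a singleton, so every join-irreducible is a type. By the pigeonhole principle, the level of $K_{ij}$ is the least level of the intervals $K_{tt}$ with $i\le t\le j$.

One case needs care, because facts may not be $\mathcal U$. Call a type *exceptional* if its points map every nonzero element of $L$ to $1$. Such a type has only one point and is the least type. Call a structure *full* if, for each $E$, every tuple is in $E^+\cup E^-$.

**Lemma 2.** *For every type $j$ there is $q_j\in\Delta_{\mathrm{level}(K_{jj})}$ such that player $q_j(\mathfrak A,\bar a)$ wins $\Gamma_j$ on $\mathfrak A$ from $\mathrm{Out}^\sigma(\bar a)$. For exceptional $j$ this is asserted only for full $\mathfrak A$, and $q_j=0$ on all other structures.*

**Proof.** *Level 2.* If $j$ is not exceptional, some point $p$ of type $j$ has $p(a)=0$ with $a\neq0$. Every structure is then $pF$ for a database with components in $\{a,1\}$. By totality and Lemma 1, $\Gamma_j$ decides a query.

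If $j$ is exceptional, every full structure is $pF$ for a database with components in $\{0,1\}$. Fullness is in $\Delta_0$, so we add the rule $\mathrm{Ans}\leftarrow\mathrm{Full}\wedge\mathrm{Out}^\sigma$.

For the other two levels, let $W_\delta$ be the set of atoms from which player $\delta$ wins $\Gamma_j$ when every fact has the truth value $1-\delta$. By monotonicity he wins from these atoms on every structure over the same domain.

Membership in $W_\delta$ depends only on the predicate, the equalities among the arguments, and $\min(|D|,\nu)$, where $\nu$ is the number of variables of the system. Indeed, strategies can be copied between domains of size at least $\nu$ by preserving equalities. So $W_\delta$ is defined, on all domains, by formulas $w_{\delta,X}$ of pure equality.

Lemma 1 gives the following fact.

> (∗) Suppose that one point of type $j$ projects $F$ to the structure with all facts true, and another to the structure with all facts false. Then every component of an assumed atom lies in $W_\delta$, where $\delta$ is its colour.

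*Level 1.* An infinite distributive lattice has arbitrarily long finite chains. Choose $j\wedge\mu_j<a<b<j$, and points $p_1,p,p_0$ in the three consecutive intervals. All three have type $j$.

Given $\mathfrak A$, let $F$ have the component $b$ for each true fact and $a$ for each false one. Then $pF=\mathfrak A$, and (∗) applies through $p_1$ and $p_0$. Consider the uncoloured system

$$X(\bar x)\leftarrow w_{1,X}(\bar x)\vee\bigl(\neg w_{0,X}(\bar x)\wedge\varphi_X\bigr),$$

where $X\leftarrow\varphi_X$ ranges over the rules of $\Gamma_j$ and negations are pushed down to the equalities.

Let $\delta=p(Q(F,\bar a)^\sigma)$, and let player $\delta$ follow the strategy of Lemma 1. He never visits $W_{1-\delta}$, so his opponent gains nothing from the new moves. As soon as he visits $W_\delta$, he wins through the equality formula. Until then, by (∗), all visited atoms are derived and the rank decreases. So he wins in finitely many rounds, and $q_j\in\Delta_1$.

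*Level 0.* Here $j$ is not exceptional, so $\Gamma_j$ decides a query $q_j$ as above. Fix $D$, and choose independent points $p_{\mathfrak A}$ of type $j$, one for each structure $\mathfrak A$ on $D$. By independence there is a single $F$ with $p_{\mathfrak A}F=\mathfrak A$ for all $\mathfrak A$. All its components are nonzero, since one structure has all facts true. So $F$ is a database, and (∗) applies.

Put $V_0=W_0\cup W_1$. Obtain $V_{k+1}$ from $V_k$ by adding every atom with the following property: on each structure over $D$, some player can force the round from that atom to end in his favour, or at an atom of $V_k$ from which he wins.

These sets are invariant under all permutations of $D$. They therefore stabilize within $N$ steps, where $N$ is the number of pairs of a predicate and an equality pattern. This number does not depend on $D$.

Every component of an intensional atom defined in $M$ lies in $V_N$. For assumed atoms this follows from (∗). For derived atoms it follows by induction on the rank, applying Lemma 1 to each $p_{\mathfrak A}$. In particular $\mathrm{Out}^\sigma(\bar a)\in V_N$.

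By induction on $k$, from an atom of $V_k$ and on any structure, some player $\delta$ can force a win or a visit to $W_\delta$ within $k$ rounds. That player is the winner. Thus $q_j=1$ exactly when player 1 can force a win or a visit to $W_1$ within $N$ rounds. Unfolding the rules $N$ times expresses this by a formula positive in the $E^\pm$. So $q_j\in\Delta_0$. ∎

**Proof of necessity in Theorem 2.** For $i\le j$, choose a type $k=k(i,j)$ between $i$ and $j$ for which $K_{kk}$ has least level. Take $k=j$ if that level is $2$. Then $q_k\in\Delta_{\mathrm{level}(K_{ij})}$. We claim that

$$Q^\sigma=\bigvee_j\ \bigwedge_{i\le j}\ (q_{k(i,j)})_{K_{ij}}.\tag{1}$$

Fix $F$ and $\bar a$. It suffices to compare the two sides under a point $p$, say of type $t$.

Suppose $p(Q^\sigma)=1$. Then player 1 wins $\Gamma_t$ on $pF$, and hence wins $\Gamma_k$ for all $k\le t$. So $q_{k(i,t)}(pF,\bar a)=1$ for all $i\le t$. (If $k(i,t)$ is exceptional, it equals $t$, and then $pF$ is full.) Since $p$ lies in every $K_{it}$, the term $j=t$ has image $1$.

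Suppose $p(Q^\sigma)=0$, and consider any $j$. If $t\not\le j$, the term for $j$ is at most $j$ and has image $0$. If $t\le j$, take $i=t$. Player 0 wins $\Gamma_t$ on $pF$, and hence wins $\Gamma_{k(t,j)}$. Since $p$ lies in $K_{tj}$, the term again has image $0$. ∎

### 4.3 The condition is sufficient

It is not enough to run a system for $q$ on graded facts. An intermediate atom may be decided under some points and drawn under others, and then it passes on no information. We therefore run many copies of the system, each confined between two bounds. Some copies establish the answer from below, and others establish it from above.

**Lemma 3.** *If $q\in\Delta_{\mathrm{level}(K)}$, then $q_K$ is computed by $L$-rules under a uniform hypothesis, within any rule set that contains them. No default is needed unless $K$ is finite and has more than one element.*

**Proof.** Let $K=[a,b]$ and $\kappa(x)=a\vee(b\wedge x)$. If $K$ is wide or a singleton, one nonrecursive rule suffices. Otherwise fix a system $\Gamma$ that decides $q$, without colours if $K$ is infinite.

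*The bounds.* We need a finite sublattice $K_F\subseteq K$ that contains $a$, $b$ and $\kappa(e)$ for each component $e$ of $F$. We also need two finite sets of terms, $u(\bar y)$ and $l(\bar z)$, that do not depend on $F$ and take values in $K$. The values of the terms $u$ must include all join-irreducibles of $K_F$, and those of the terms $l$ all meet-irreducibles.

If $K$ is finite, take $K_F=K$ and use its elements as constant terms.

If $K$ is infinite, let $K_F$ be generated by $a$, $b$ and the $\kappa(e)$. Let $w\ge1$ bound the number of independent points in $K$. Each join-irreducible of $K_F$ is an irredundant meet $x_1\wedge\dots\wedge x_k$ of generators. If $k\geq2$, irredundancy gives points $p_i$ in $K$ with $p_i(x_i)=0$ and $p_i(x_{i'})=1$ for $i'\neq i$. These points are independent, so $k\le w$.

We may thus take as terms $u$ the meets of at most $w$ expressions $a$, $b$ or $\kappa(E^\pm(\bar y))$, each with its own variables. Dually, the terms $l$ are the joins of at most $w$ such expressions.

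*The program.* For each pair of terms make a copy of $\Gamma$, with the variables of the two terms as extra arguments:

$$X_{u,l}(\bar x)\leftarrow l\vee\bigl(u\wedge\varphi_X[\,Y:=Y_{u,l}\text{ for all intensional }Y\,]\bigr).$$

Put $c_0=l$ and $c_1=l\vee u$. If $X$ has colour $\delta$, give $X_{u,l}$ the default $c_\delta$. Colours occur only for finite $K$, where $c_\delta$ is a constant. The result is

$$\mathrm{Res}(\bar x)\leftarrow a\vee\bigvee_u\exists\bar y\,\Bigl(u\wedge\bigwedge_l\forall\bar z\ \mathrm{Ans}_{u,l}(\bar x)\Bigr).$$

Fix a database and ground instances of $u$ and $l$. The map $\lambda(x)=l\vee(u\wedge x)$ is a homomorphism from $L$ onto $[c_0,c_1]$ that fixes $c_0$ and $c_1$.

*Claim. Let $p$ be a point and $\delta$ a player such that $\lambda(e)=c_\delta$ for every component $e$ of $F$ with $p(e)=\delta$. If player $\delta$ wins $\Gamma$ on $pF$ from $A$, then the copy of $A$ has value $c_\delta$ in $M$.*

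The body of a copy equals the original body with $\lambda$ applied to every leaf. This gives:

> (†) If player $\delta$ can force the round from $B$ to end in his favour, or at an atom whose copy has value $c_\delta$ in $I$, then both evaluations in $I$ of the body of the copy of $B$ equal $c_\delta$.

First we exclude wrong values. Suppose that the copy of $A$ has a value $c\neq c_\delta$. Then $c\in[c_0,c_1]$, and some point $p'$ in this interval has $p'(c)=1-\delta$. We have $p'(l)=0$ and $p'(u)=1$. So the copy projects under $p'$ to $\Gamma$ with its colours, apart from moves that lose outright.

By Lemma 1, player $1-\delta$ wins $\Gamma$ on $p'F$ from $A$. But $p(e)=\delta$ implies $p'(e)=p'(\lambda(e))=\delta$. By monotonicity player $\delta$ also wins there, a contradiction.

Next suppose that the copy of $A$ is undefined. Fix a winning strategy for player $\delta$ from $A$. Consider the finite plays that follow it, stop at an intensional atom, and visit only intensional atoms with undefined copies.

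If each of them could be properly extended to another that stops at an atom not of colour $\delta$, we would get an infinite play that the strategy does not win. So there is such a play, stopping at an atom $B$, all of whose proper extensions of this kind stop at atoms of colour $\delta$. Let $Z$ be the set of atoms at which these extensions stop.

From each atom of $Z\cup\{B\}$, player $\delta$ can force the round to end in his favour, in $Z$, or at an atom that he wins and whose copy is defined. In the last case that copy has value $c_\delta$, as shown above.

By (†), assigning $c_\delta$ to the copies of $Z$ is a part of $H$ that is sound for $M$. By (P2) these copies are defined, so $Z$ is empty. Then (†) and (P2) show that the copy of $B$ is defined. This contradiction proves the claim.

*The result.* Let $v=q_K(F,\bar a)$, which belongs to $K_F$.

Suppose that the value of $u$ is join-irreducible in $K_F$ and at most $v$. Choose a point $p$ such that, on $K_F$, $p(x)=1$ iff $u\le x$. It lies in $K$, so $q(pF,\bar a)=p(v)=1$. If $p(e)=1$, then $u\le\kappa(e)\le l\vee e$, and hence $\lambda(e)=c_1$. By the claim, $\mathrm{Ans}_{u,l}(\bar a)$ has value $l\vee u$ for every $l$. Since $v$ is the join of $a$ and all such $u$, the lower evaluation of the body of $\mathrm{Res}(\bar a)$ is at least $v$.

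Suppose that the value of $l$ is meet-irreducible in $K_F$ and at least $v$. Choose $p$ such that, on $K_F$, $p(x)=0$ iff $x\le l$. Then $q(pF,\bar a)=0$. If $p(e)=0$, then $u\wedge e\le\kappa(e)\le l$, and hence $\lambda(e)=c_0$. By the claim, $\mathrm{Ans}_{u,l}(\bar a)$ has value $l$ for every $u$. Since $v$ is the meet of $b$ and all such $l$, the upper evaluation is at most $v$.

By (P1) and (P2), $\mathrm{Res}(\bar a)$ has value $v$. ∎

To finish the proof of Theorem 2, take disjoint rule sets for the queries $q_K$, combine their results by $\wedge$ and $\vee$, and apply the pairing rule. This direction does not need totality. ∎

### 4.4 Consequences

We first note that **reachability is not in $\Delta_1$**. Otherwise Lemma 3 would give a program over $L=[0,1]$ whose output is $(\mathrm{tc}^+,0)$ without defaults. This contradicts Proposition 1, applied with $a=1/2$ and the points $[x>a]$ and $[x\ge a]$.

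Call $L$ *dense* if it has no two-element interval. Call an interval *nontrivial* if it has more than one element.

**Theorem 3.**

1. *Transitive closure is expressible if and only if $L$ is finite.*
2. *Every expressible total query is expressible under the everywhere undefined hypothesis if and only if $L$ is dense.*
3. *Every expressible total query is expressible by one nonrecursive rule if and only if no nontrivial interval of $L$ is a chain.*

**Proof.** (1) One direction is Theorem 1. For the other, $\mathrm{tc}^+=\hat q$ where $q$ is reachability. Likewise $\mathrm{tc}^-$ extends the query decided by the dual system on $E^-$ with colour $1$. If $L$ is finite, Lemma 3 applies to both with $K=L$.

(2) A dense lattice has no nontrivial finite interval, so Theorem 2 and Lemma 3 give a program without defaults.

Conversely, let $K$ have two elements, let $p$ be its point, and let $q$ be reachability. The total query $(q_K,1)$ is expressible. Suppose it were expressible without defaults, and apply Lemma 1 to the databases with values $\mathcal O$ and $\mathcal F$. The uncoloured system $\Gamma_p$, with $E^-$ replaced by $1$, would then decide reachability. This is impossible.

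(3) Suppose that no nontrivial interval is a chain. Each nontrivial interval contains a point. We show that if each contains $k$ independent points, then each contains $2k$.

Take incomparable $x,y$ in the interval, and $k$ independent points in each of $[x\wedge y,x]$ and $[x\wedge y,y]$. Every pattern on either set is realized by an element of its own subinterval, and the points of the other set map that element to $0$. Joins therefore realize all patterns on the $2k$ points.

So all nontrivial intervals are wide. By Theorem 2, both components of an expressible total query are lattice formulas in the facts, and one rule pairs them.

Conversely, let $K$ be a nontrivial interval that is a chain, and let $q$ be cyclicity. Then $(q_K,1)$ is expressible by Example 2 and Theorem 2. A nonrecursive rule for it would project, under a point of $K$, to a first-order definition of cyclicity. ∎

Item 3 applies to atomless Boolean algebras, such as the measurable subsets of $[0,1]$ modulo null sets.

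For real degrees the characterization can be stated without games. Fitting's operator $\Phi$ keeps the facts and sets $\Phi(I)(A)=I(\varphi_A)$. It is monotone in the knowledge order, which is the componentwise order.

**Corollary 1.** *Let $L=[0,1]$ and let $Q$ be total.*

1. *$Q$ is expressible if and only if, for some rule set, the least and the greatest fixpoint of $\Phi$ in the knowledge order both give the output $Q$ on every database.*
2. *If $Q$ is an expressible binary query on graphs, then its belief differs from that of $\mathrm{tc}$ by at least $1/2$ on some input.*

**Proof.** (1) Both fixpoints are reached in finitely many steps inside a finite sublattice, so they commute with points. In an uncoloured system, player 1 wins exactly from the atoms of the least fixpoint. Player 0 wins exactly from the atoms outside the greatest fixpoint.

All nontrivial intervals have level $1$. If $Q$ is expressible, Theorem 2 builds it from constants and queries $q_K$ with $q\in\Delta_1$. Reading the deciding systems as $L$-rules and combining them gives the required rule set.

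Conversely, suppose that the two fixpoints agree at the output. No type is exceptional, so each uncoloured $\Gamma_j$ decides a query $q_j\in\Delta_1$, and the winner on $pF$ is $p(Q^\sigma)$. Identity (1) follows as before, and Theorem 2 applies.

(2) Let $p(x)=1$ iff $x>1/2$, let $j$ be its type, and take $\sigma=+$. By Lemma 2, $q_j\in\Delta_1$. Suppose that the error were always below $1/2$. The databases with values $\mathcal O$ and $\mathcal F$ would then show that $q_j$, with $E^-$ replaced by $1$, is reachability. ∎

## 5 Concluding remarks

The agreement with the well-founded semantics proved in [LSS01] does not extend to any infinite distributive bilattice with negation. This holds even for the positive program of Example 1, and even if the program and its uniform hypothesis may be rewritten freely. The cause is the part-of order, under which a default is accepted either exactly or not at all. A finite list of defaults cannot separate all the points of an infinite lattice. Where it fails to do so, Lemma 2 shows that assumptions contribute nothing to a total query.

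Some restriction on hypotheses is needed for the lower bound, as Proposition 2 shows. The construction given there also computes transitive closure on databases that carry a two-valued linear order.

Two questions remain open. The first is the optimal exponent in Theorem 1, which lies between $1/r$ and $1/(r-2)$. The second is to characterize the expressible queries that are not total, where the fact that an answer is undefined can itself carry information.
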